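\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title[The memory parameter under additive outliers]{Optimal estimation of the memory parameter of a stationary Gaussian time series under a fixed proportion of additive outliers}
\author{Claude}
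\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the semi-parametric estimation of the memory parameter $d\in(-1/2,1/2)$ of a stationary Gaussian time series when a fixed proportion $\eps$ of the $n$ observations carry additive outliers. The outliers are independent of the series, but their positions, sizes and mutual dependence are arbitrary. Wavelet regression estimators are not uniformly consistent in this model, even when they use robust scale estimators. We show that uniformly consistent estimation is possible and find its minimax rate. Let $\beta$ be the smoothness at the origin of the short-range part of the spectral density. For $0<\eps<1/2$ the rate is $(\log n)^{-\beta/(\beta+1-2d)}$. For $1/2<\eps<1$ and $d>0$, it is the larger of this quantity and $(\log n)^{-2d}$, whereas negative values of $d$ can no longer be estimated consistently. One estimator attains these rates without knowing $\eps$. We also show that, for $\eps<1/2$ and under mild conditions on the class of spectra, the minimax error for any bounded functional of the spectral density is governed by its $L^1$ modulus of continuity at a distance of order $1/\log n$. Finally, we find the exact proportion of outliers at which two spectral densities in $L^q$, $q>1$, become indistinguishable.
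\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Long-range dependence is measured from many small correlations at large lags, and the records in which it is sought, such as river levels or traffic counts, often contain gross errors. The usual description of such errors is the additive outlier model \cite{fox,MY}: a disturbance which is unrelated to the series is added to some proportion of the observations. There is no reason for this proportion to decrease as the record grows. The question is therefore whether the memory parameter can still be recovered when it stays fixed, and how accurately.

Let $X=\{X_t\}_{t\in\Z}$ be a centered stationary Gaussian process with spectral density $f$ and autocovariance $\gamma_f(k)=\int_{-\pi}^{\pi}\e^{\ii k\lambda}f(\lambda)\dd\lambda$. We use the stationary part of the model of Kouamo, L\'evy-Leduc and Moulines \cite{KLM}. Fix $0<D<1/2$, $0<\beta\le2$, $L>0$ and $A_0>1$. Let $\cM$ be the class of spectral densities
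\begin{equation}\label{eq:model}
f(\lambda)=|1-\e^{-\ii\lambda}|^{-2d}f^*(\lambda),\qquad |d|\le D,
\end{equation}
where $f^*$ is even and non-negative, and
\begin{equation}\label{eq:H}
A_0^{-1}\le f^*(0)\le A_0,\qquad |f^*(\lambda)-f^*(0)|\le Lf^*(0)|\lambda|^\beta,\quad |\lambda|<\pi .
\end{equation}
We write $d=d(f)$. The observations are
\begin{equation}\label{eq:AO}
Y_t=X_t+\theta_t,\quad 1\le t\le n,\qquad
\theta\in\Theta_n(\eps)=\{\theta\in\R^n:\ \#\{t:\theta_t\ne0\}\le\eps n\}.
\end{equation}
The vector $\theta$ is deterministic and unknown. Our upper bounds are uniform in $\theta$, so they also hold for any random $\theta\in\Theta_n(\eps)$ independent of $X$. Outliers chosen as a function of the path of $X$ are not covered.

Without outliers, the minimax rate for $d$ is $n^{-\beta/(2\beta+1)}$ \cite{GRS}. Several estimators have been designed to resist contamination. In \cite{KLM}, the variance of the wavelet coefficients is estimated by the median absolute deviation or by the Rousseeuw--Croux estimator; see \cite{LV} for a recent wavelet method. The authors of \cite{FRC} start from the robust autocovariance of \cite{MG}, which is analysed in \cite{LBMTR}, and those of \cite{RLT} from an $M$-periodogram. To our knowledge, the limit theorems for these estimators concern clean data, and their behaviour under \eqref{eq:AO} has been assessed by simulation. An added white noise with enough moments can be treated as a nuisance term in the spectrum \cite{HMS}, but this approach requires a model for the disturbance.

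For independent observations, \eqref{eq:AO} is known as mean-shift contamination. In that setting the variance of the Gaussian component can be recovered from the characteristic function at frequencies of order $\sqrt{\log n}$; see Cai and Jin \cite{CJ} and Kotekal and Gao \cite{KG}, and \cite{BM,BTT} for related deconvolution problems. The estimation of a mean is studied in \cite{KG,DIKP,DIKL}. We borrow two ideas from this literature: the use of the characteristic function to estimate a variance, and the construction of lower bounds from laws whose Fourier transforms agree on an interval. A time series raises further questions, because the same outliers affect all lags at once, and because there may be lags at which no pair of observations is clean.

Our main result is that the minimax rate for $d$ under \eqref{eq:AO} is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cc}
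 & $-1/2<d<0$ & $0<d<1/2$\\ \hline
$0<\eps<1/2$ & $(\log n)^{-\beta/(\beta+1-2d)}$ & $(\log n)^{-\beta/(\beta+1-2d)}$\\
$1/2<\eps<1$ & no consistent estimator & $(\log n)^{-\min\{2d,\ \beta/(\beta+1-2d)\}}$
\end{tabular}
\end{center}
The first row also holds at $d=0$, and consistency is meant uniformly in $\theta$. Thus additive outliers force no asymptotic bias when $\eps<1/2$, and long memory can be estimated even when $99\%$ of the observations are contaminated. On the other hand, any fixed proportion of outliers turns the polynomial rate into a logarithmic one.

Two results of wider scope explain this table. For $\eps<1/2$, the outliers can hide any change of the spectral density whose $L^1$ norm is a small multiple of $1/\log n$, and none whose norm is a large multiple of it, under the conditions of Theorem~\ref{th:spectrum}. For general $\eps$, two spectra are indistinguishable exactly when the clean observations can be placed so as to avoid every lag at which the autocovariances differ (Theorem~\ref{th:breakdown}).

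Section~\ref{sec:def} defines the estimators and Section~\ref{sec:results} states their properties together with the lower bounds. The proofs are in Section~\ref{sec:proofs}, and the lemmas they use are in Section~\ref{sec:lemmas}.

\section{Definition of the estimators}\label{sec:def}

\subsection{The contamination setting}
We write $\PP_{f,\theta}$ for the law of $Y=(Y_1,\dots,Y_n)$ and set $\ell=\log n$. Spectral densities are extended periodically, and $\|\cdot\|_q$ is the norm of $L^q(-\pi,\pi)$. Constants $c,C$ may change from line to line. They may depend on $\eps$ and on the parameters of the class, but not on $n$ or $\theta$.

We first explain why the estimators of \cite{KLM} cannot be used.

\begin{proposition}\label{prop:linear}
Let $R$ be a matrix with $n$ columns and rank at most $\eps n$. For any spectral densities $f_0,f_1$, there are random outlier vectors in $\Theta_n(\eps)$, independent of the process, for which $RY$ has the same law under $f_0$ and under $f_1$.
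\end{proposition}

There are $O(n2^{-J_0})$ wavelet coefficients at the scales $j\ge J_0$. If $J_0\to\infty$, no function of these coefficients is therefore uniformly consistent for $d$, however small $\eps>0$ is. The same holds for estimators based on $o(n)$ ordinates of the ordinary periodogram. We shall apply a nonlinear function to the data before any long filter.

\subsection{The scale estimators}
Fix $1<q\le2$ and $A<\infty$, and let $\cS$ be the class of spectral densities with $\|f\|_q\le A$. When working with $\cM$ we take $2Dq<1$ and $A$ large, so that $\cM\subset\cS$. Set
\[
\kappa=(1-1/q)/8,\qquad N=\lfloor n^{\kappa}\rfloor,\qquad \tau=n^{-2\kappa}.
\]
The indices of $Y$ and $\theta$ are read modulo $n$. For $|k|\le N$, let
\[
\hat\varphi_k(u,v)=\frac1n\sum_{t=1}^n\exp(\ii uY_t+\ii vY_{t+k}).
\]
As in \cite{MG}, we approach the autocovariances through
\[
v_k^\pm(f)=\mathrm{Var}(X_0\pm X_k)=2\gamma_f(0)\pm2\gamma_f(k).
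\]
These variances are estimated by
\begin{equation}\label{eq:vhat}
\hat v_k^\pm=\min_{u\in\{1,\dots,\lfloor\ell\rfloor\}}\ -\frac2{u^2}\log\big(|\hat\varphi_k(u,\pm u)|-\tau\big)_+\,,
\end{equation}
with $-\log0=\infty$. Optimizing over frequencies follows \cite{KG}. Subtracting $\tau$ makes $\hat v_k^\pm$ an upper confidence bound whatever the outliers are.

\subsection{Definition of the estimator of $d$}
A spectral density $f'$ is \emph{admissible} if
\[
v_k^+(f')\le\hat v_k^+\quad\text{and}\quad v_k^-(f')\le\hat v_k^-,\qquad 0\le k\le N .
\]
Let $\hat f$ be an admissible element of $\cM$ whose variance $\gamma_{\hat f}(0)$ is within $1/\ell$ of the supremum over all admissible elements of $\cM$. We set
\begin{equation}\label{eq:dhat}
\hat d_n=d(\hat f),
\end{equation}
and $\hat d_n=0$ if no element of $\cM$ is admissible. In words, $\hat f$ is the largest Gaussian component that the data allow. For a given value of $d$, the objective and the constraints are linear in $f^*$. The definition does not involve $\eps$ or a bandwidth. Rounding the $\hat v_k^\pm$ upward to multiples of $1/n$ makes any selection of $\hat f$ measurable and affects none of the bounds below.

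\section{Asymptotic properties of the estimators}\label{sec:results}

\subsection{Properties of the scale estimators}
For bounded functions $g,h$ on $\R$, put
\[
[g,h]_\theta(k)=\frac1n\sum_{t=1}^ng(\theta_t)h(\theta_{t+k}).
\]
With $e_u(x)=\e^{\ii ux}$, the model counterpart of $\hat\varphi_k$ is
\begin{equation}\label{eq:phi}
\varphi_k^{f,\theta}(u,v)=\exp\Big(-\frac{u^2+v^2}2\gamma_f(0)-uv\,\gamma_f(k)\Big)\,[e_u,e_v]_\theta(k).
\end{equation}
Let $\nu$ be the sum of Lebesgue measure on $[-\ell,\ell]^2$ and counting measure on the integer points of this square. Define
\[
\cD(\varphi,\varphi')=\sum_{|k|\le N}\int|\varphi_k-\varphi_k'|\,\dd\nu .
\]
We say that $(f,\theta)$ \emph{fits the data} if $\cD(\hat\varphi,\varphi^{f,\theta})<\tau$. The accuracy at lag $k$ depends on the proportion of clean pairs,
\[
m_\theta(k)=n^{-1}\#\{t:\ \theta_t=\theta_{t+k}=0\}.
\]

\begin{proposition}\label{prop:scale}
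There are $C$ and $n_0$, depending only on $q$ and $A$, such that the following holds for all $n\ge n_0$, $f\in\cS$ and $\theta\in\R^n$.
\begin{enumerate}
\item[(i)] Under $\PP_{f,\theta}$, the pair $(f,\theta)$ fits the data with probability at least $1-C\ell^3n^{-\kappa}$.
\item[(ii)] If $(f,\theta)$ fits the data, then $f$ is admissible. Moreover, for $0\le k\le N$ with $m_\theta(k)\ge\ell^{-1/3}$,
\[
0\le\hat v_k^\pm-v_k^\pm(f)\le\frac C{m_\theta(k)^3\,\ell}.
\]
\item[(iii)] If $(f,\theta)$ fits the data, then every admissible $f'\in\cS$ with $\gamma_{f'}(0)\ge\gamma_f(0)-1/\ell$ satisfies
\begin{equation}\label{eq:key}
m_\theta(k)^3\,|\gamma_{f'}(k)-\gamma_f(k)|\le C/\ell,\qquad |k|\le N.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{remark}
If $\theta\in\Theta_n(\eps)$ and $\eps<1/2$, then $m_\theta(k)\ge1-2\eps$ at every lag. In that case $(\hat v_k^+-\hat v_k^-)/4$ estimates $\gamma_f(k)$ with error $O(1/\log n)$, simultaneously for $0\le k\le N$.
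\end{remark}

\subsection{Minimax rates for the memory parameter}
Define
\[
r_n(d,\eps)=(\log n)^{-b/(b+1-2d)},\qquad
b=\begin{cases}\beta&\text{if }\eps<1/2,\\ \min(\beta,2d)&\text{if }\eps\ge1/2\text{ and }d>0.\end{cases}
\]
These are the rates in the table of Section~\ref{sec:intro}.

\begin{theorem}\label{th:upper}
Let $0<\eps<1$. Put $\cM'=\cM$ if $\eps<1/2$. Otherwise fix $d_1\in(0,D)$ and put $\cM'=\{f\in\cM:d(f)\ge d_1\}$. There is a constant $C$ such that the estimator \eqref{eq:dhat} satisfies
\[
\lim_{n\to\infty}\ \sup_{f\in\cM'}\ \sup_{\theta\in\Theta_n(\eps)}\PP_{f,\theta}\Big(|\hat d_n-d(f)|>C\,r_n(d(f),\eps)\Big)=0 .
\]
\end{theorem}

These rates cannot be improved, even locally. The infima below are over all estimators $\tilde d$.

\begin{theorem}\label{th:lower}
\textup{(i)} Suppose that either $0<\eps<1/2$ and $|d_0|<D$, or $1/2<\eps<1$ and $0<d_0<D$. Put $r_n=r_n(d_0,\eps)$. There is $c>0$ such that
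\[
\liminf_{n\to\infty}\ \inf_{\tilde d}\ \sup_{\substack{f\in\cM\\|d(f)-d_0|\le r_n}}\ \sup_{\theta\in\Theta_n(\eps)}\PP_{f,\theta}\big(|\tilde d-d(f)|\ge c\,r_n\big)\ge\frac14 .
\]
\textup{(ii)} Suppose that $\eps\ge1/2$, and let $I\subset(-D,0)$ be a non-empty open interval. There is $c>0$ such that, for every $n$,
\[
\inf_{\tilde d}\ \sup_{f\in\cM,\ d(f)\in I}\ \sup_{\theta\in\Theta_n(\eps)}\PP_{f,\theta}\big(|\tilde d-d(f)|\ge c\big)\ge\frac14 .
\]
\end{theorem}

On the neighbourhood in (i), $r_n(d(f),\eps)/r_n\to1$, so the two theorems match.

\begin{remark}
The change at $\eps=1/2$ is caused by aliasing. When every second observation is destroyed, the frequencies near $\pi$ are folded onto those near $0$, and \eqref{eq:H} imposes no smoothness near $\pi$. A pole of $f$ survives the folding, but a zero does not.
\end{remark}

\begin{remark}
We do not determine the rate when $\eps$ is exactly $1/2$ and $0<2d<\beta$, nor the sharp dependence of the constants on $\eps$. The non-stationary processes of \cite{KLM} can be treated by differencing. If the $K$th difference of the process, with $K$ known, has its spectral density in $\cM$, then Theorem~\ref{th:upper} gives a consistent estimator when $(K+1)\eps<1/2$. We do not claim that its rate is optimal.
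\end{remark}

\subsection{Other functionals of the spectral density}
Let $\cF\subset\cS$ be any class such that, for some $\alpha\in(0,1)$,
\begin{equation}\label{eq:F}
\|f(\cdot+h)-f\|_1\le A|h|^\alpha\quad(h\in\R),\qquad \|1/f\|_1\le A,\qquad f\in\cF .
\end{equation}
Let $\Psi$ be a bounded map from $\cF$ to a metric space with distance $\rho$, and put
\[
\omega(x)=\sup\{\rho(\Psi(f),\Psi(f')):\ f,f'\in\cF,\ \|f-f'\|_1\le x\}.
\]
Let $\tilde f$ be the first component of a pair in $\cF\times\Theta_n(\eps)$ that fits the data, or a fixed element of $\cF$ if there is no such pair. For measurability, the pair is taken from a countable $\cD$-dense set.

\begin{theorem}\label{th:spectrum}
Let $0<\eps<1/2$ and assume \eqref{eq:F}. There are $c,C>0$, depending only on $\eps,q,\alpha,A$, such that
\[
\lim_{n\to\infty}\ \sup_{f\in\cF}\ \sup_{\theta\in\Theta_n(\eps)}\PP_{f,\theta}\big(\|\tilde f-f\|_1>C/\log n\big)=0 .
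\]
In particular, the error of $\Psi(\tilde f)$ is at most $\omega(C/\log n)$ with probability tending to one. Conversely, for all large $n$, every estimator $\tilde\Psi$ satisfies
\[
\sup_{f\in\cF}\ \sup_{\theta\in\Theta_n(\eps)}\PP_{f,\theta}\Big(\rho(\tilde\Psi,\Psi(f))\ge\tfrac13\,\omega(c/\log n)\Big)\ge\frac14 .
\]
\end{theorem}

\begin{remark}
The $L^1$ distance between spectra thus plays the part that the Hellinger distance plays for clean independent data in \cite{DL}. For example, in the ARFIMA$(0,d,0)$ model with unit innovation variance and $|d|\le D$, the modulus for $d$ is linear, so the rate is $1/\log n$. The upper bound does not follow from \eqref{eq:key}, since a function can have uniformly small Fourier coefficients and a large $L^1$ norm.
\end{remark}

\subsection{The breakdown point}
For two spectral densities $f_0,f_1$, let $\cK=\{k\ge0:\gamma_{f_0}(k)\ne\gamma_{f_1}(k)\}$. Let $M_n$ be the largest size of a set $E\subset\{1,\dots,n\}$ such that $|s-t|\notin\cK$ for all $s,t\in E$. In particular $M_n=0$ if $0\in\cK$. The sequence $M_n$ is subadditive, so
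\[
\mu(\cK)=\lim_n M_n/n=\inf_nM_n/n
\]
exists. It is the maximal density in Motzkin's problem on sets with missing differences.

\begin{theorem}\label{th:breakdown}
Let $f_0,f_1\in\cS$ and $0<\eps<1$. There are tests of $f_0$ against $f_1$ whose two error probabilities tend to zero, uniformly over $\Theta_n(\eps)$, if and only if $\eps<1-\mu(\cK)$.
\end{theorem}

For example, take two AR(1) processes with the same variance. They can be distinguished for every $\eps<1$ if their coefficients differ in modulus. If the coefficients are opposite and non-zero, they can be distinguished if and only if $\eps<1/2$. The range of $\eps$ in Theorem~\ref{th:spectrum} is therefore the largest possible.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Choose at most $\eps n$ columns of $R$ that span its range. There is then a linear map $P:\R^n\to\R^n$ with $RP=R$ whose values are supported on the indices of these columns. Let $X^0,X^1$ be independent samples with spectral densities $f_0,f_1$. Add the outliers $PX^1$ to $X^0$, and the outliers $PX^0$ to $X^1$. In both cases $RY=R(X^0+X^1)$.
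\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
(i) Fix $|k|\le N$ and $|u|,|v|\le\ell$. Let $\Gamma$ be the autocovariance of $Z_t=uX_t+vX_{t+k}$, $t\in\Z$. By the Hausdorff--Young and H\"older inequalities, the sum of $|\gamma_f|$ over any $2n$ consecutive integers is at most $Cn^{1/q}$. Hence $\sum_{|h|<n}|\Gamma(h)|\le C\ell^2n^{1/q}$. Since $|\Gamma(h)|\le\Gamma(0)$,
\[
|\mathrm{Cov}(\e^{\ii Z_t},\e^{\ii Z_{t+h}})|=\e^{-\Gamma(0)}|\e^{\Gamma(h)}-1|\le|\Gamma(h)| .
\]
The factors $\e^{\ii u\theta_t+\ii v\theta_{t+k}}$ are deterministic and have modulus one. At most $N$ terms are affected by the reduction of indices modulo $n$. Therefore
\[
\E|\hat\varphi_k(u,v)-\varphi_k^{f,\theta}(u,v)|\le C\ell n^{-4\kappa}+2N/n\le C\ell n^{-4\kappa}.
\]
It follows that $\E\cD(\hat\varphi,\varphi^{f,\theta})\le C\ell^3n^{-3\kappa}$, and Markov's inequality gives (i).

(ii) Fix $k$ and a sign. Write $\sigma^2=v_k^\pm(f)$ and $p=m_\theta(k)$. Then
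\[
\varphi_k^{f,\theta}(u,\pm u)=\e^{-u^2\sigma^2/2}a(u),\qquad a(u)=\frac1n\sum_t\e^{\ii u(\theta_t\pm\theta_{t+k})}.
\]
For every integer $1\le u\le\ell$, the fit gives
\begin{equation}\label{eq:sandwich}
\e^{-u^2\sigma^2/2}|a(u)|-2\tau\le|\hat\varphi_k(u,\pm u)|-\tau\le\e^{-u^2\sigma^2/2}.
\end{equation}
The second inequality shows that $\hat v_k^\pm\ge\sigma^2$, so $f$ is admissible.

Suppose now that $p\ge\ell^{-1/3}$. Put $J=\lceil2/p\rceil+1\le4/p$ and $b_j=2(1-j/J)/(J-1)$ for $1\le j<J$. These weights sum to one. Since the Fej\'er kernel is non-negative,
\[
\sum_jb_j\cos(jx)\ge-\frac1{J-1}\ge-\frac p2,\qquad x\in\R .
\]
A proportion at least $p$ of the numbers $\theta_t\pm\theta_{t+k}$ are zero. Hence $\sum_jb_j\,\mathrm{Re}\,a(ju_1)\ge p/2$ for every $u_1$. Let
\begin{equation}\label{eq:U}
\bar v=4\sup_{g\in\cS}\gamma_g(0),\qquad U=(2\kappa\ell/\bar v)^{1/2},
\end{equation}
and take $u_1=\lfloor U/J\rfloor$. For large $n$ we have $U\le\ell$ and $u_1\ge pU/8$. Thus some integer $u\in[u_1,U]$ satisfies $|a(u)|\ge p/2$. For this $u$ we have $\e^{-u^2\sigma^2/2}\ge n^{-\kappa}\ge8\tau/p$, so the left side of \eqref{eq:sandwich} is at least $\e^{-u^2\sigma^2/2}p/4$. Consequently
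\[
\hat v_k^\pm\le\sigma^2+2u_1^{-2}\log(4/p)\le\sigma^2+C/(p^3\ell).
\]

(iii) Let $\Delta=\gamma_{f'}-\gamma_f$. Both $\Delta$ and $m_\theta$ are even, so we may take $k\ge0$. If $m_\theta(k)<\ell^{-1/3}$, then \eqref{eq:key} holds because $\Delta$ is bounded. Otherwise, admissibility and (ii) give, for both signs,
\[
2\Delta(0)\pm2\Delta(k)\le\hat v_k^\pm-v_k^\pm(f)\le C/(m_\theta(k)^3\ell).
\]
Since $\Delta(0)\ge-1/\ell$, this proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We work on the event that the true pair $(f,\theta)$ fits the data. Then $f$ is admissible, so $\gamma_{\hat f}(0)\ge\gamma_f(0)-1/\ell$ and \eqref{eq:key} holds with $f'=\hat f$. The rest of the argument is deterministic. Write $d=d(f)$, $\hat d=\hat d_n$, $m=m_\theta$ and $\Delta=\gamma_{\hat f}-\gamma_f$. Put
\[
T_0=\ell^{1/(b+1-2d)},\qquad\text{so that}\qquad T_0^{-b}=r_n(d,\eps),\qquad 1/\ell=T_0^{2d-1-b}.
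\]
Uniformly over $\cM'$, we have $T_0\to\infty$ and $T_0=o(N)$.

For an even $C^\infty$ function $W$ supported in $[-1,1]$, let $\hat W(x)=\int W(y)\e^{\ii xy}\dd y$. Poisson summation gives
\begin{equation}\label{eq:poisson}
K_T(\lambda):=\sum_kW(k/T)\e^{\ii k\lambda}=\sum_{j\in\Z}T\,\hat W(T(\lambda+2\pi j)).
\end{equation}
In particular, $\|K_T\|_1\le C$ and $\|K_T\|_\infty\le CT$ for $T\ge1$.

\smallskip
1) \emph{The case $\eps<1/2$.} Here $m\ge1-2\eps$, so $|\Delta(k)|\le C/\ell$ for $|k|\le N$. Choose $W\ne0$ with $\hat W\ge0$, and set $\Phi_T(g)=\sum_kW(k/T)\gamma_g(k)$.

Let $g\in\cM$. Since $\beta\le2$, we have $g(\lambda)=g^*(0)|\lambda|^{-2d(g)}(1+O(|\lambda|^\beta))$ on $(-\pi,\pi)$. By \eqref{eq:poisson} and the rapid decay of $\hat W$,
\begin{equation}\label{eq:scaling}
\Phi_T(g)=g^*(0)\,T^{2d(g)}\Big(\int_\R|x|^{-2d(g)}\hat W(x)\dd x+O(T^{-\beta})\Big),
\end{equation}
uniformly over $\cM$. The integral is bounded away from $0$ and $\infty$.

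For $T\in\{T_0,2T_0\}$ we have $|\Phi_T(\hat f)-\Phi_T(f)|\le CT_0/\ell=CT_0^{2d-\beta}$. Hence $\Phi_T(\hat f)/\Phi_T(f)=1+O(T_0^{-\beta})$. Dividing the relation at $2T_0$ by the one at $T_0$ and using \eqref{eq:scaling}, we get $4^{\hat d-d}=1+O(T_0^{-\beta})$. This is the claim.

\smallskip
2) \emph{The case $\eps\ge1/2$, $d\ge d_1$.} Now $m$ may vanish at many lags. We average the autocovariances with the weights $m^3$, which have two useful properties.

First, $m$ is the cyclic autocorrelation of $\one\{\theta_t=0\}$, so it is positive definite on $\Z$. So is $m^3$, and hence
\begin{equation}\label{eq:herglotz}
m(k)^3=\int\e^{\ii kx}\varpi(\dd x)
\end{equation}
for a positive measure $\varpi$ of mass at most one.

Second, let $p=1-\eps$. For every integer $H\ge1$, the Cauchy--Schwarz inequality gives
\[
\sum_{|k|<H}(H-|k|)m(k)=\frac1n\sum_t\Big(\sum_{h=1}^H\one\{\theta_{t+h}=0\}\Big)^2\ge H^2p^2 .
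\]
Taking $H=\lceil T/2\rceil$ gives $\sum_{|k|\le T/2}m(k)\ge p^2T/2$. Put $a=p^2/32$. For large $T$, the lags $|k|<2aT$ contribute at most $p^2T/4$ to this sum. H\"older's inequality then yields
\begin{equation}\label{eq:mass}
\sum_{2aT\le|k|\le T/2}m(k)^3\ge(p^2/4)^3\,T .
\end{equation}

Choose $0\le W\le1$ equal to one on $\{2a\le|y|\le1/2\}$ and supported in $\{a\le|y|\le1\}$. Let $\pi_T$ denote averaging over $k$ with weights proportional to $m(k)^3W(k/T)$. By \eqref{eq:key} and \eqref{eq:mass}, for large $T\le N$,
\begin{equation}\label{eq:piDelta}
|\pi_T(\Delta)|\le C/\ell .
\end{equation}

We next evaluate $\pi_T(\gamma_g)$ for $g\in\cM$ with $d(g)=d'$. Write $g=g^*(0)|1-\e^{-\ii\lambda}|^{-2d'}+\zeta$, where $|\zeta(\lambda)|\le C|\lambda|^{-s}$ and $s=(2d'-\beta)_+\le2D$. By the formula for the ARFIMA$(0,d',0)$ autocovariance, the first term contributes, at a lag $k\ge1$,
\[
B(g)\frac{\Gamma(k+d')}{\Gamma(k+1-d')}=B(g)k^{2d'-1}+O(1/k),\qquad B(g)=2g^*(0)\sin(\pi d')\Gamma(1-2d'),
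\]
where $\Gamma$ is Euler's function. For the second term, \eqref{eq:herglotz} gives
\[
\Big|\sum_km(k)^3W(k/T)\gamma_\zeta(k)\Big|\le\sup_x\int_{-\pi}^\pi|\zeta(\lambda)|\,|K_T(\lambda+x)|\dd\lambda\le CT^s .
\]
Here we used the bound on $\|K_T\|_\infty$ for $|\lambda|\le1/T$ and the bound on $\|K_T\|_1$ elsewhere. Together with \eqref{eq:mass}, this shows that, uniformly over $\cM$,
\begin{equation}\label{eq:main}
\pi_T(\gamma_g)=G_T(g)+O\big(T^{(2d'-\beta)_+-1}\big),\qquad G_T(g)=B(g)\,\pi_T(|k|^{2d'-1}).
\end{equation}

Take $T\in\{T_0,T_1\}$, where $T_1=\e T_0/a$. Since $d\ge d_1$, the term $G_T(f)$ is positive and of exact order $T_0^{2d-1}$. As $(2d-\beta)_+=2d-b$, both the remainder in \eqref{eq:main} for $f$ and the right side of \eqref{eq:piDelta} are $O(T_0^{-b})G_T(f)$. The remainder for $\hat f$ is $O(T_0^{-b})G_T(f)$ if $\hat d\le d$, and $O(T_0^{-b})G_T(\hat f)$ if $\hat d>d$. In either case,
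\[
G_T(\hat f)/G_T(f)=1+O(T_0^{-b}).
\]
The left side is $B(\hat f)/B(f)$ times a weighted average of $|k|^{2(\hat d-d)}$ over $aT\le|k|\le T$. This average equals $x_T^{2(\hat d-d)}$ for some $x_T\in[aT,T]$. Dividing the two relations gives
\[
(x_{T_1}/x_{T_0})^{2(\hat d-d)}=1+O(T_0^{-b}).
\]
Since $x_{T_1}/x_{T_0}\ge\e$, we conclude that $|\hat d-d|\le CT_0^{-b}$.
\end{proof}

For the lower bounds, call $f_0,f_1$ \emph{confusable} if there are probability measures $\Pi_0,\Pi_1$ on $\Theta_n(\eps)$ such that the two mixtures $\int\PP_{f_i,\theta}\,\Pi_i(\dd\theta)$ are at total variation distance at most $1/2$. The two error probabilities of any test then have sum at least $1/2$. Hence, for any estimator of a parameter, the worst-case probability of an error at least half the distance between its values at $f_0$ and $f_1$ is at least $1/4$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
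Write $x=x(\lambda)=|1-\e^{-\ii\lambda}|$, so that $2|\lambda|/\pi\le x\le|\lambda|$ on $[-\pi,\pi]$. Let $f_0=x^{-2d}$, with $d=d_0$ in (i) and $d\in I$ in (ii). In each case we construct $f_1\in\cM$, confusable with $f_0$, such that $d(f_1)=d+\delta$. For $0<h\le1$ and small $\delta>0$, a change of variable gives
\begin{equation}\label{eq:L1}
\int_{\{x<h\}}x^{-2d}\big((h/x)^{2\delta}-1\big)\dd\lambda\le Ch^{1-2d}\int_0^1y^{-2d}(y^{-2\delta}-1)\dd y\le C\delta h^{1-2d}.
\end{equation}
Below, $c_1\in(0,1)$ is a small constant.

\smallskip
a) \emph{Part \textup{(i)} when $b=\beta$.} Let $h=\ell^{-1/(\beta+1-2d)}$, $\delta=c_1h^\beta=c_1r_n$ and
\[
f_1=x^{-2d}\max(1,h/x)^{2\delta}.
\]
Then $f_1^*=\max(x,h)^{2\delta}$, and $f_1^*(0)=h^{2\delta}\to1$. If $x\ge h$ and $2\delta\le\beta$, concavity gives
\[
0\le(x/h)^{2\delta}-1\le(2\delta/\beta)(x/h)^\beta\le(2c_1/\beta)|\lambda|^\beta .
\]
So $f_1\in\cM$ for small $c_1$ and large $n$. By \eqref{eq:L1}, $\|f_1-f_0\|_1\le Cc_1/\ell$. Also $\|1/f_1\|_1\le\|1/f_0\|_1<\infty$, because $d>-1/2$. Lemma~\ref{lem:mask} shows that $f_0$ and $f_1$ are confusable.

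\smallskip
b) \emph{Part \textup{(i)} when $\eps>1/2$ and $b=2d$.} The process $\{X_{2t-1}\}$ has spectral density
\[
f^{(2)}(\lambda)=\tfrac12\big(f(\lambda/2)+f(\pi-\lambda/2)\big).
\]
Let $h=1/\ell$, $\delta=c_1h^{2d}=c_1r_n$ and $g=x^{-2d}(h/x)^{2\delta}$. Put $\zeta=(f_0-g)\one\{x\ge h\}$. Then
\[
0\le\zeta\le2\delta h^{-2d}\sup_{y\ge1}y^{-2d}\log y\le Cc_1 .
\]
Define
\begin{equation}\label{eq:fold}
f_1(\lambda)=\begin{cases}g(\lambda),&|\lambda|\le\pi/2,\\ f_0(\lambda)+\zeta(\pi-|\lambda|),&\pi/2<|\lambda|\le\pi.\end{cases}
\end{equation}
On $[-\pi/2,\pi/2]$, the function $f_1^*$ is the constant $h^{2\delta}$, which tends to one. Elsewhere, $f_1^*/f_1^*(0)=1+O(c_1)+O(\delta\log\ell)$. Hence $f_1\in\cM$ for small $c_1$ and large $n$.

After folding, the only remaining difference between $f_1$ and $f_0$ is $(g-f_0)\one\{x<h\}$. By \eqref{eq:L1},
\[
\|f_1^{(2)}-f_0^{(2)}\|_1\le C\delta h^{1-2d}=Cc_1/\ell .
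\]
Both folded densities are bounded below by a positive constant. Apply Lemma~\ref{lem:mask} to the $\lceil n/2\rceil$ observations at odd times, with the proportion $\eps-1/2$. Then apply Lemma~\ref{lem:erase} to the even times. This uses at most $\eps n$ outliers, so $f_0$ and $f_1$ are confusable.

\smallskip
c) \emph{Part \textup{(ii)}.} Let $\delta>0$ be a small constant with $d+\delta\in I$. Put $g=x^{-2(d+\delta)}$ and $\zeta=f_0-g$. Since $d<0$, we have $\|\zeta\|_\infty\le C\delta$. For small $\delta$, formula \eqref{eq:fold} therefore defines an element $f_1$ of $\cM$. Now $f_1^{(2)}=f_0^{(2)}$ almost everywhere. Lemma~\ref{lem:erase}, applied to the even times, shows that $f_0$ and $f_1$ are confusable for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spectrum}]
For the lower bound, let $c$ be the constant of Lemma~\ref{lem:mask}. Choose $f_0,f_1\in\cF$ with $\|f_0-f_1\|_1\le c/\ell$ and $\rho(\Psi(f_0),\Psi(f_1))\ge\frac23\omega(c/\ell)$. They are confusable, which gives the claim.

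For the upper bound, we define a norm on functions $z:\{-N,\dots,N\}\to\mathbb C$. Let $\|z\|_B$ be the infimum of the total variation norms of the complex measures $\varpi$ on the circle such that $z(k)=\int\e^{\ii k\lambda}\varpi(\dd\lambda)$ for $|k|\le N$. This norm is submultiplicative for the pointwise product. It satisfies $\|1\|_B=1$ and $\|z\|_B\le\sum_k|z(k)|$.

Suppose that two pairs $(f,\theta)$ and $(f',\theta')$ in $\cF\times\Theta_n(\eps)$ both fit the data. Put $\Delta=\gamma_f-\gamma_{f'}$ and $\Lambda=\|\Delta\|_B$, and note that $\Lambda\le\|f-f'\|_1\le C$. We shall prove that, for a large constant $K$ and all large $n$,
\begin{equation}\label{eq:goal}
\Lambda\le K/\ell .
\end{equation}
This suffices. Indeed, let $F_N$ be the Fej\'er kernel of degree $N$, normalized to have integral one. Then $\|F_N*(f-f')\|_1\le\Lambda$. By \eqref{eq:F}, $\|g-F_N*g\|_1\le CN^{-\alpha}=o(1/\ell)$ for $g\in\cF$. Proposition~\ref{prop:scale}(i) then gives the theorem.

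\smallskip
1) \emph{Consequences of the fit.} Apply Proposition~\ref{prop:scale}(ii) at $k=0$ to both pairs. This gives
\begin{equation}\label{eq:Delta0}
|\Delta(0)|\le C/\ell .
\end{equation}
Next, $\cD(\varphi^{f,\theta},\varphi^{f',\theta'})\le2\tau$. With $U$ as in \eqref{eq:U}, the exponential factor of $\varphi^{f',\theta'}_k$ in \eqref{eq:phi} is at least $n^{-\kappa}$ on $[-U,U]^2$. Dividing by it, we obtain
\begin{equation}\label{eq:ratio}
\iint_{[-U,U]^2}\big\|E_{u,v}\,[e_u,e_v]_\theta-[e_u,e_v]_{\theta'}\big\|_B\,\dd u\,\dd v\le2n^{-\kappa},
\end{equation}
where $E_{u,v}(k)=\exp\{-(u^2+v^2)\Delta(0)/2-uv\Delta(k)\}$.

\smallskip
2) \emph{Choice of two frequencies.} Assume that \eqref{eq:goal} fails. We look for frequencies $s,s'$ with product $1/\Lambda$ such that few outliers have size comparable to $1/s$ or to $1/s'$.

Let $\eta\in(0,1)$ be a small number depending only on $\eps$. Put
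\[
\psi(x)=\int_{-1}^1(1-|y|)\e^{\ii xy}\dd y=\frac{\sin^2(x/2)}{(x/2)^2},\qquad g_s(x)=\psi(\eta sx),\qquad \tilde g_s(x)=\e^{\ii sx}g_s(x).
\]
For every real $x$,
\[
\int_0^\infty|\tilde g_s(x)-g_s(x)|^2\frac{\dd s}s\le I_\eta:=\int_0^\infty|\e^{\ii y}-1|^2\psi(\eta y)^2\frac{\dd y}y<\infty .
\]
Choose $M>1$ with $4I_\eta/\log M\le\eta^2$. For $r\in[1,M]$, set $s=r\Lambda^{-1/2}$ and $s'=r^{-1}\Lambda^{-1/2}$. Write $|g|_\theta^2=n^{-1}\sum_t|g(\theta_t)|^2$. Averaging over $r$ with respect to $\dd r/(r\log M)$, we find a value of $r$ for which
\begin{equation}\label{eq:gap}
|\tilde g_s-g_s|^2_\theta+|\tilde g_{s'}-g_{s'}|^2_\theta+|\tilde g_s-g_s|^2_{\theta'}+|\tilde g_{s'}-g_{s'}|^2_{\theta'}\le\eta^2 .
\end{equation}

\smallskip
3) \emph{Averaging over two boxes.} Let $R_0=[-\eta s,\eta s]\times[-\eta s',\eta s']$ and $R_1=(s,s')+R_0$. On both boxes, $|u|,|v|\le2M(\ell/K)^{1/2}$. By \eqref{eq:Delta0}, we can take $K$ so large that both boxes lie in $[-U,U]^2$ and that $(u^2+v^2)|\Delta(0)|\le\eta$ on them.

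Put $z=\Delta/\Lambda$, so that $\|z\|_B=1$. We have $|\Lambda uv|\le\eta^2$ on $R_0$ and $|\Lambda uv-1|\le3\eta$ on $R_1$. Writing $C_0$ for absolute constants, it follows that
\[
\|E_{u,v}-1\|_B\le C_0\eta\ \text{ on }R_0,\qquad \|E_{u,v}-\e^{-z}\|_B\le C_0\eta\ \text{ on }R_1 .
\]
The function $g_s$ is the average of $e_u$ against the triangular density on $[-\eta s,\eta s]$, and $\tilde g_s$ is the average against its translate by $s$. The product of the triangular densities on either box is at most $\Lambda/\eta^2\le C$. We integrate the expression in \eqref{eq:ratio} against these products. Since $\|[e_u,e_v]_\theta\|_B\le1$ by Lemma~\ref{lem:algebra}, we get
\begin{align*}
\big\|[g_s,g_{s'}]_\theta-[g_s,g_{s'}]_{\theta'}\big\|_B&\le C_0\eta+Cn^{-\kappa},\\
\big\|\e^{-z}[\tilde g_s,\tilde g_{s'}]_\theta-[\tilde g_s,\tilde g_{s'}]_{\theta'}\big\|_B&\le C_0\eta+Cn^{-\kappa}.
\end{align*}
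By \eqref{eq:gap} and Lemma~\ref{lem:algebra}, removing the tildes in the second line costs at most $C_0\eta$. Subtracting the two lines gives
\[
\big\|(\e^{-z}-1)[g_s,g_{s'}]_\theta\big\|_B\le C_0\eta+Cn^{-\kappa}.
\]
On the other hand, the exponential series gives $\|\e^{-z}-1\|_B\ge1-(\e-2)>1/4$. By the second part of Lemma~\ref{lem:algebra}, the left side is therefore at least $(1-\eps)(1-2\eps)/4$. For small $\eta$ and large $n$ this is a contradiction, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:breakdown}]
Suppose that $\eps\ge1-\mu(\cK)$. Then $M_n\ge(1-\eps)n$ for every $n$. On a set $E$ attaining $M_n$, the two Gaussian processes have the same law. Applying Lemma~\ref{lem:erase} to the complement of $E$ shows that $f_0$ and $f_1$ are confusable.

Suppose now that $\eps<1-\mu(\cK)$. Choose $H$ such that $\xi=1-\eps-M_H/H>0$, and let $\theta\in\Theta_n(\eps)$. The $n$ cyclic windows of length $H$ contain on average at least $(1-\eps)H$ clean times. So at least $\xi n$ of them contain more than $M_H$ clean times. Each of these contains a clean pair $(t,t+k)$ with $k\in\cK$ and $k<H$, and each pair lies in at most $H$ windows. Hence
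\begin{equation}\label{eq:popular}
m_\theta(k)\ge\xi/H^2\qquad\text{for some }k\in\cK\cap[0,H).
\end{equation}
We may assume that $\gamma_{f_0}(0)\ge\gamma_{f_1}(0)$. Consider the test that accepts $f_0$ if and only if $f_0$ is admissible. If $(f_0,\theta)$ fits the data, the test accepts, by Proposition~\ref{prop:scale}(ii). If $(f_1,\theta)$ fits the data and $n$ is large, it rejects. Otherwise \eqref{eq:key} would hold with $f=f_1$ and $f'=f_0$, which contradicts \eqref{eq:popular} because $\cK\cap[0,H)$ is finite. Proposition~\ref{prop:scale}(i) completes the proof.
\end{proof}

\section{Technical lemmas}\label{sec:lemmas}

The first lemma shows that sparse outliers can imitate any sufficiently small Gaussian component, whatever its dependence structure.

\begin{lemma}\label{lem:mask}
Let $0<\eps<1$ and $A<\infty$. There are $c>0$ and $n_0$, depending only on $\eps$ and $A$, with the following property. If $n\ge n_0$ and the spectral densities $f_0,f_1$ satisfy
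\[
\|1/f_0\|_1\le A,\qquad\|1/f_1\|_1\le A,\qquad\|f_0-f_1\|_1\le c/\log n,
\]
then there are probability measures $\Pi_0,\Pi_1$ on $\Theta_n(\eps)$ for which the mixtures $\int\PP_{f_i,\theta}\,\Pi_i(\dd\theta)$ are at total variation distance at most $1/4$.
\end{lemma}

\begin{proof}
Let $X$ have spectral density $f_0$. For a trigonometric polynomial $P$ with constant term one, the Cauchy--Schwarz inequality gives $\int|P|^2f_0\ge4\pi^2/A=:v$. Thus the conditional law of $X_t$, given the other coordinates of $(X_1,\dots,X_n)$, is Gaussian with variance at least $v$.

\smallskip
1) \emph{One coordinate.} Fix a real even Schwartz function $V$ whose Fourier transform equals one on $[-1,1]$. Let $\chi$ be the Cauchy density. There is $C_V\ge1$ such that
\[
|V(x-s)-V(x)|\le C_V|s|\,\chi(x-s),\qquad x\in\R,\ |s|\le1 .
\]
Put $\eta=\eps/4$, $w=(8\ell/v)^{1/2}$ and $s_0=\eta/(C_Vw)$. Let $V_w(x)=wV(wx)$ and $\chi_w(x)=w\chi(wx)$. Define
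\[
Q=(1-\eta)\delta_0+\eta\chi_w(x)\dd x
\]
and, for $|s|\le s_0$,
\[
P_s=(1-\eta)\delta_0+\big\{\eta\chi_w(x-s)+(1-\eta)\big(V_w(x-s)-V_w(x)\big)\big\}\dd x .
\]
By the choice of $s_0$, the expression in braces is non-negative. So $P_s$ is a probability measure with mass $1-\eta$ at zero. For $|s|>s_0$, put $P_s=\delta_s*Q$. Then $\delta_s*Q-P_s$ is either zero or equal to
\[
(1-\eta)(\delta_s-\delta_0)*(\delta_0-V_w).
\]
Let $\phi_v$ be the $\mathcal N(0,v)$ density and $g=\phi_v-\phi_v*V_w$. The Fourier transform $\hat g(u)=\e^{-vu^2/2}(1-\hat V(u/w))$ vanishes on $[-w,w]$. Therefore
\[
\|g\|_{L^1(\R)}\le C\big(\|\hat g\|_{L^2(\R)}+\|\hat g{\,}'\|_{L^2(\R)}\big)\le C\e^{-vw^2/4}=Cn^{-2}.
\]
Hence, after convolution with any Gaussian law of variance at least $v$, the measures $P_s$ and $\delta_s*Q$ are within $Cn^{-2}$ in total variation, uniformly in $s$.

\smallskip
2) \emph{The whole sample.} Let $S$ be a centered stationary Gaussian process with spectral density $(f_1-f_0)_+$. Given $S$, draw the $\theta_t$ independently with laws $P_{S_t}$. Take $(S,\theta)$ independent of $X$. Let $\zeta$ have independent coordinates with law $Q$, independent of $(X,S)$.

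Condition on $S$, and replace $P_{S_t}$ by $\delta_{S_t}*Q$ one coordinate at a time. Each replacement changes the law of $X+\theta$ by at most $Cn^{-2}$. To see this, condition also on the other coordinates of $X$ and of the added vector, and apply 1). Thus the law of $X+\theta$ is within $C/n$ of the law of $X+S+\zeta$.

The process $X+S$ has spectral density $\max(f_0,f_1)$. So the law of $X+S+\zeta$ is unchanged when $f_0$ and $f_1$ are exchanged. The same construction started from $f_1$ therefore gives a contaminated law within $C/n$ of the first.

\smallskip
3) \emph{The number of outliers.} Among the times with $|S_t|\le s_0$, the number of non-zero $\theta_t$ is stochastically dominated by a binomial variable with parameters $n$ and $\eps/4$. It exceeds $\eps n/2$ with probability $o(1)$. The number of times with $|S_t|>s_0$ has mean at most $n\|f_0-f_1\|_1/s_0^2\le Ccn$. For small $c$, it exceeds $\eps n/2$ with probability at most $1/10$.

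In each of the two constructions, replace $\theta$ by $0$ when $\theta\notin\Theta_n(\eps)$. The distance between the resulting mixtures is at most $1/5+o(1)$.
\end{proof}

\begin{lemma}\label{lem:erase}
Let $Z^0,Z^1$ be random vectors in $\R^n$, and let $G\subset\{1,\dots,n\}$. Add independent $\mathcal N(0,\sigma^2)$ variables to their coordinates in $G$. As $\sigma\to\infty$, the total variation distance between the resulting laws tends to the distance between the laws of $(Z^0_t)_{t\notin G}$ and $(Z^1_t)_{t\notin G}$.
\end{lemma}

\begin{proof}
For fixed $z$, the distance between $\mathcal N(z,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ tends to zero. By dominated convergence, the $i$th resulting law is within $o(1)$ of the product of the law of $(Z_t^i)_{t\notin G}$ and $\mathcal N(0,\sigma^2I)$.
\end{proof}

\begin{lemma}\label{lem:algebra}
Let $\|\cdot\|_B$ and $|\cdot|_\theta$ be as in the proof of Theorem~\ref{th:spectrum}. For all bounded $g,h$,
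\[
\|[g,h]_\theta\|_B\le|g|_\theta|h|_\theta .
\]
Suppose also that $\theta\in\Theta_n(\eps)$ with $\eps<1/2$, that $0\le g,h\le1$ and that $g(0)=h(0)=1$. Then, for every $z$,
\[
\|z\,[g,h]_\theta\|_B\ge(1-\eps)(1-2\eps)\|z\|_B .
\]
\end{lemma}

\begin{proof}
Expand $g(\theta_t)=\sum_ja_j\e^{2\pi\ii jt/n}$ and $h(\theta_t)=\sum_jb_j\e^{2\pi\ii jt/n}$, where $j$ runs over $\Z/n\Z$. Then
\[
[g,h]_\theta(k)=\sum_ja_{-j}b_j\,\e^{2\pi\ii jk/n}.
\]
The first claim follows from the Cauchy--Schwarz inequality and Parseval's identity.

Under the additional assumptions, $a_0,b_0\ge1-\eps$. Moreover,
\[
\sum_{j\ne0}|a_j|^2=|g|_\theta^2-a_0^2\le a_0(1-a_0)\le\eps a_0,
\]
and likewise for $h$. Hence $\|[g,h]_\theta-a_0b_0\|_B\le\eps(a_0b_0)^{1/2}$. By submultiplicativity,
\[
\|z\,[g,h]_\theta\|_B\ge\big(a_0b_0-\eps(a_0b_0)^{1/2}\big)\|z\|_B\ge(1-\eps)(1-2\eps)\|z\|_B. \qedhere
\]
\end{proof}

\end{document}
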